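\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Hil}{\mathscr{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tl}{\tilde\lambda}

\title{Splitting the error measure: exact joint error quantification
for subspace methods with unbounded operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the noisy approximation of $m$ eigenvalues of a self-adjoint, possibly unbounded operator by $m$ trial vectors in its form domain. Stroschein's spectral inequalities bound each eigenvalue error by an integral against the whole error measure of the trial space. We prove that the eigenvalues have to share this measure. Suppose that the weight matrix is positive definite and that the projected trial vectors span the target subspace. Then a normalized error measure dominates a sum of $m$ positive measures, and the $i$-th error \emph{equals} an integral against the $i$-th of them, up to a controlled noise term. No spectral gap is needed. We also prove a converse. Given a bound on the error measure, a lower bound on the signal strength and norm bounds on the noise, we determine exactly which pairs of true and computed spectra can occur. Here the operator-norm bound on the noise in the weight matrix must be smaller than the bound on the signal strength. For trial spaces of any dimension and conditioning, we derive guaranteed eigenvalue counts from bounds on the error measure and the noise.
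\end{abstract}

\section{Introduction}

Spectral computations in physics and signal processing replace an operator $H$ on a Hilbert space by a matrix pencil built from finitely many trial vectors. The trial vectors leak out of the spectral region of interest, and the matrix elements are known only approximately. When $H$ is unbounded, an error analysis must record where in the spectrum the leakage lies, since a small component at high energy can outweigh a large one nearby. When many eigenvalues are computed together, it should also say which errors can occur simultaneously.

The established theories address parts of this task. Residual estimates give quadratic accuracy for single eigenvalues and for sums over clusters, provided that these are separated from the rest of the spectrum \cite{Cances,HaasNakatsukasa}. Majorization bounds control all errors at once and need no gap. Knyazev and Argentati \cite{KA} majorize the errors by the spread of the spectrum times the squared sines of the principal angles. For extremal eigenvalues they also prove a relative bound by squared tangents. Massey, Stojanoff and Z\'arate obtain bounds with a vector-valued spread \cite{MSZ2} and bounds that combine residuals with angles \cite{MSZ1}. For off-diagonal block perturbations, Zhang and Li recently proved a sharp estimate in all unitarily invariant norms \cite{ZhangLi}. These results describe the leakage through angles and singular values, which do not retain its distribution in energy.

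Stroschein \cite{Stroschein} retains this distribution in an \emph{error measure} $\varepsilon$, defined through the projection-valued measure of $H$, and includes noise in both matrices of the pencil. Without noise, the upper half of his main theorem reads
\begin{equation}\label{eq:introold}
 \sigma(\tl_i-\lambda_i)\le\int_{t>\tl_i}(t-\tl_i)\,d\varepsilon(t),\qquad i=1,\dots,m.
\end{equation}
Here $\lambda_i$ are the eigenvalues in an $m$-dimensional target subspace and $\tl_i$ are their approximations from $m$ trial vectors. The number $\sigma>0$ is a lower bound for the \emph{signal strength}, the least eigenvalue of the Gram matrix of the projected trial vectors. Each of these $m$ inequalities uses the whole tail of $\varepsilon$. They therefore leave open whether the same leakage can displace every eigenvalue by the maximal amount.

This work shows that it cannot, and determines what can happen. In the situation of \eqref{eq:introold} there are positive measures $\varepsilon_i$ with
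\begin{equation}\label{eq:intronew}
 \sigma(\tl_i-\lambda_i)=\int(t-\tl_i)\,d\varepsilon_i(t),
 \qquad \varepsilon_1+\dots+\varepsilon_m\le\varepsilon .
\end{equation}
Conversely, any two ordered lists that satisfy \eqref{eq:intronew} are the true and computed spectra of some problem with signal strength $\sigma$ and error measure at most $\varepsilon$. Thus \eqref{eq:intronew} is the strongest conclusion that these two bounds allow. We prove both directions in the presence of noise, and recover the main theorem of \cite{Stroschein} as a consequence.

The difficulty is that the $i$-th eigenvalue of a pencil sees a perturbation that depends on $\tl_i$. Lidskii's theorem, which concerns one common perturbation, does not apply directly. As in Kato's proof of that theorem \cite[Chapter~II]{Kato} and in \cite{MSZ2,ZhangLi}, we integrate along a path. The new ingredient is a path that damps the leakage at an energy-dependent rate. This rate reduces any weighted sum of errors, with weights of either sign, to a single trace inequality.

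Section~\ref{sec:descr} fixes the setting. Section~\ref{sec:main} states the splitting theorem and its converse. Section~\ref{sec:dim} treats unknown dimension and poor conditioning, and Section~\ref{sec:outlook} lists remaining questions. The main proofs are in Appendix~\ref{sec:deriv}.

\section{Problem description and formalism}\label{sec:descr}

We use the model of \cite{Stroschein}, but do not yet fix the dimension of the target. Let $H$ be self-adjoint on a separable Hilbert space $\Hil$, with projection-valued measure $P$ and form domain $\mathcal Q(H)=\operatorname{dom}|H|^{1/2}$. Let $\E$ be a closed subspace whose orthogonal projection $P_\E$ commutes with $P$. If $\E$ has finite dimension, it is spanned by eigenvectors of $H$.

The trial vectors $v_1,\dots,v_m$ are the columns of a linear map $V\colon\C^m\to\mathcal Q(H)$. Expressions such as $V^\dagger HV=\int t\,d(V^\dagger P(t)V)$ are understood in the form sense. The computed matrices are
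\[
 A=V^\dagger HV+\delta A,\qquad B=V^\dagger V+\delta B,
\]
where $\delta A,\delta B\in\C^{m\times m}$ are self-adjoint, and $B$ is the \emph{weight matrix}. We call $(H,\E,V,\delta A,\delta B)$ a \emph{configuration}, and call it \emph{noise-free} if $\delta A=\delta B=0$. Put
\[
 S=P_\E V,\qquad N=V-S,\qquad G=S^\dagger S,\qquad
 \varepsilon(J)=\Tr[N^\dagger P(J)N]
\]
for Borel sets $J\subset\R$. A positive Borel measure $\nu$ is \emph{admissible} if $\int(1+|t|)\,d\nu<\infty$. The error measure $\varepsilon$ is admissible because $v_i\in\mathcal Q(H)$.

We write $\lambda_i(X)$ for the $i$-th largest eigenvalue of a self-adjoint matrix $X$. For $Y>0$, the $i$-th largest eigenvalue of the pencil $Xx=\lambda Yx$ is $\lambda_i[X,Y]$. We also set $x_\pm=\max\{\pm x,0\}$.

A configuration is \emph{regular} if $B>0$ and $G>0$. In that case we compare
\[
 \tl_i=\lambda_i[A,B]\qquad\text{with}\qquad\lambda_i=\lambda_i[S^\dagger HS,G].
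\]
If $\dim\E=m$, then $\Ran S=\E$ and the $\lambda_i$ are the eigenvalues of $H$ in $\E$. For a regular configuration we define a matrix measure $\M$ and the \emph{normalized error measure} $\mu$ by
\[
 \M(J)=G^{-1/2}N^\dagger P(J)N\,G^{-1/2},\qquad \mu(J)=\Tr\M(J).
\]
With $\mathcal N^{(B)}=N^\dagger N+\delta B=B-G$, the definition and Weyl's inequality give
\begin{equation}\label{eq:compare}
 \mu\le\frac{\varepsilon}{\lambda_m(G)},\qquad
 \lambda_m(G)\ge\lambda_m(B)-\lambda_1(\mathcal N^{(B)}).
\end{equation}
The second inequality holds for every configuration. Hence the assumptions of \cite{Stroschein}, namely $B>0$ and $\lambda_m(B)>\lambda_1(\mathcal N^{(B)})$, imply regularity.

\begin{remark}
Unlike $\varepsilon$, the measure $\mu$ does not depend on the basis of the trial space. The eigenvalues of $\M(\R)$ are $\tan^2\theta_j$, where $\theta_j$ are the principal angles from $\Ran V$ to $\E$.

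For example, let $v_j=H^{j-1}\psi\in\mathcal Q(H)$. Suppose that $P_\E\psi$ has spectral measure $\sum_{k=1}^m c_k\delta_{\lambda_k}$, with distinct $\lambda_k$ and $c_k>0$, and that $\psi-P_\E\psi$ has spectral measure $\rho$. Let $\ell_k$ be the Lagrange polynomials of the nodes $\lambda_k$. The basis $c_k^{-1/2}\ell_k(H)\psi$ has $G=I$, so $d\mu=\sum_k c_k^{-1}\ell_k^2\,d\rho$. The conditioning of the monomial basis plays no role.
\end{remark}

\section{Spectral identities and inequalities}\label{sec:main}

We now state the main result. As usual, $a\prec c$ means that $a\in\R^m$ is a convex combination of permutations of $c$.

\begin{theorem}[Splitting of the error measure]\label{thm:split}
For every regular configuration there are positive Borel measures $\mu_1,\dots,\mu_m$ and real numbers $\eta_1,\dots,\eta_m$ such that
\begin{equation}\label{eq:split}
 \tl_i-\lambda_i=\int(t-\tl_i)\,d\mu_i(t)+\eta_i\quad(1\le i\le m),
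 \qquad \sum_{i=1}^m\mu_i\le\mu .
\end{equation}
They can be chosen to satisfy whichever one of the following two conditions is prescribed.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\lambda_m[\delta A-\tl_i\delta B,G]\le\eta_i\le\lambda_1[\delta A-\tl_i\delta B,G]$ for all $i$.
\item $\eta_i=a_i-\tl_ib_i$, where $a\prec(\lambda_j[\delta A,G])_{j=1}^m$ and $\lambda_m[\delta B,G]\le b_i\le\lambda_1[\delta B,G]$ for all $i$.
\end{enumerate}
In both cases $\eta=0$ if the configuration is noise-free.
\end{theorem}

The proof is given in Section~\ref{sec:proofs}. Without noise, \eqref{eq:split} says that $\tl_i$ is the barycenter of the measure $\delta_{\lambda_i}+\mu_i$.

To recover \cite[Theorem~3.1]{Stroschein}, suppose that $\sigma=\lambda_m(B)-\lambda_1(\mathcal N^{(B)})$ is positive. Choose (a), and use only $\mu_i\le\mu$ and \eqref{eq:compare}. With $\Gamma_i=\delta A-\tl_i\delta B$ this yields
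\begin{equation}\label{eq:old}
 -\int(t-\tl_i)_-\,d\varepsilon-\lambda_m(\Gamma_i)_-
 \;\le\;\sigma(\tl_i-\lambda_i)\;\le\;
 \int(t-\tl_i)_+\,d\varepsilon+\lambda_1(\Gamma_i)_+ ,
\end{equation}
which is that theorem. Keeping the constraint on the sum of the $\mu_i$ gives joint bounds. For $w,z\in\R^m$ define
\[
 \phi_{w,z}(t)=\max\{0,\,w_1(t-z_1),\dots,w_m(t-z_m)\}.
\]

\begin{corollary}\label{cor:joint}
In the setting of Theorem~\ref{thm:split}, let $\Delta_i=\tl_i-\lambda_i-\eta_i$. Then
\begin{equation}\label{eq:weighted}
 \sum_{i=1}^m w_i\Delta_i\le\int\phi_{w,\tl}\,d\mu\qquad\text{for all }w\in\R^m.
\end{equation}
In particular, $\sum_j|\Delta_j|\le\int\max_j|t-\tl_j|\,d\mu$, and for every $i$,
\begin{equation}\label{eq:sums}
 \sum_{j\le i}(\Delta_j)_+\le\int(t-\tl_i)_+\,d\mu,\qquad
 \sum_{j\ge i}(\Delta_j)_-\le\int(t-\tl_i)_-\,d\mu .
\end{equation}
\end{corollary}

Indeed, $w_i\Delta_i\le\int\phi_{w,\tl}\,d\mu_i$, and the special cases use weights in $\{0,\pm1\}$. Thus the integral that bounds one error in \eqref{eq:old} already bounds a sum of up to $m$ errors. The unweighted bounds \eqref{eq:sums} could also be obtained from eigenvalue monotonicity and the trace. The strength of Theorem~\ref{thm:split} lies in the freedom to choose $w$, which makes the family of inequalities complete.

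To state this precisely, let $\Phi$ be a norm on $\R^m$ that is invariant under permutations and sign changes. Let $\Phi^*$ be its dual norm and $\|\cdot\|_\Phi$ the associated unitarily invariant matrix norm. The operator, Frobenius and trace norms are examples. The symbol $\|\cdot\|$ denotes the operator norm.

\begin{theorem}[Attainable spectra]\label{thm:exact}
Let $\bar\varepsilon$ be an admissible measure, $\alpha\ge0$ and $\sigma>\beta\ge0$. For non-increasing $\lambda,\tl\in\R^m$ the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a configuration with $\dim\E=m$ and
\[
 \lambda_m(G)\ge\sigma,\qquad\varepsilon\le\bar\varepsilon,\qquad
 \|\delta A\|_\Phi\le\alpha,\qquad\|\delta B\|\le\beta,
\]
in which $H$ has the eigenvalues $\lambda$ in $\E$ and $[A,B]$ has the eigenvalues $\tl$.
\item There are positive measures $\varepsilon_i$ with $\sum_i\varepsilon_i\le\bar\varepsilon$, and $a,b\in\R^m$ with $\Phi(a)\le\alpha$ and $\max_i|b_i|\le\beta$, such that
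\[
 \sigma(\tl_i-\lambda_i)=\int(t-\tl_i)\,d\varepsilon_i(t)+a_i-\tl_ib_i\qquad(1\le i\le m).
\]
\item For every $w\in\R^m$,
\[
 \sigma\sum_iw_i(\tl_i-\lambda_i)\le\int\phi_{w,\tl}\,d\bar\varepsilon
 +\alpha\,\Phi^*(w)+\beta\sum_i|w_i\tl_i| .
\]
\end{enumerate}
\end{theorem}

The operator $H$ is allowed to vary in (i), so optimality refers to the four stated bounds. For given $\tl$, the true spectra compatible with them form a compact convex set, and every point of this set is attained with diagonal matrices $A$ and $B$. If an interval $J$ contains all $\lambda_i$ and $\bar\varepsilon(J)=0$, the construction has $\E=\Ran P(J)$. The theorem is therefore exact for spectral bands as well.

\begin{remark}
Let $\sigma=1$, $\alpha=\beta=0$, $\bar\varepsilon=\tau\delta_1$ and $\tl=0$. Inequality \eqref{eq:old} confines the error vector $\Delta$ to the cube $[0,\tau]^m$. Up to the ordering of the eigenvalues, the attainable set is the simplex $\{\Delta\ge0:\sum_i\Delta_i\le\tau\}$. The total error is smaller by the factor $m$, and the volume by $m!$.
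\end{remark}

\begin{remark}
Consider a noise-free regular configuration with $h_-\le H\le h_+$. Bounding each integral in \eqref{eq:split} by the mass of $\mu_i$ gives
\[
 \sum_{\tl_i>\lambda_i}\frac{\tl_i-\lambda_i}{h_+-\tl_i}
 +\sum_{\tl_i<\lambda_i}\frac{\lambda_i-\tl_i}{\tl_i-h_-}\le\sum_j\tan^2\theta_j .
\]
When $\E$ belongs to the $m$ largest eigenvalues, the first sum is empty and this is the trace case of \cite[Theorem~2.3]{KA}.

The full measure can be much more informative than the angles. Take $H=\diag(0,0,1,\tau^{-2})$, $\E=\ker H$, $v_1=e_1+\tau^{1/2}e_3$ and $v_2=e_2+\tau^{3/2}e_4$. As $\tau\to0$, the total error is asymptotic to $2\tau$, and \eqref{eq:sums} bounds it by $2\tau$. The spread bounds of \cite{KA,MSZ2} are of order $\tau^{-1}$. They use different data, however, and can be the better choice when the angles are large.
\end{remark}

\section{Unknown dimension and poor conditioning}\label{sec:dim}

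The algorithm of \cite{Stroschein} restricts the pencil to the leading eigenvectors of $B$. The detected dimension is guaranteed to be at most $\dim\E$, whereas the error bound there requires equality. Theorem~\ref{thm:split} does not require equality. If the configuration is regular and $H$ has the eigenvalues $E_1\ge\dots\ge E_n$ in $\E$, with $n=\dim\E\ge m$, then \eqref{eq:split} holds and Cauchy interlacing gives $E_i\ge\lambda_i\ge E_{i+n-m}$.

The target may even contain continuous spectrum. Suppose that $\E=\Ran P([c,d])$, that the configuration is regular and noise-free, and that $z>d$. Since $\lambda_i\le d$, each index with $\tl_i\ge z$ satisfies $z-d\le\int(t-z)_+\,d\mu_i$. Summing bounds the number of computed eigenvalues that escape from the band:
\[
 \#\{i:\tl_i\ge z\}\le\frac1{z-d}\int(t-z)_+\,d\mu .
\]

If $m>\dim\E$, then $G$ is singular and Theorem~\ref{thm:split} does not apply. Thresholding is the usual remedy; see \cite{ELN} for its analysis in quantum subspace diagonalization. The next result works with the unreduced matrices. It combines the classical idea of locating eigenvalues by inertia with the error measure.

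\begin{theorem}[Eigenvalue counts]\label{thm:count}
Consider a configuration, not necessarily regular, with $\dim\E<\infty$, $\|\delta A\|\le\alpha$, $\|\delta B\|\le\beta$ and $\varepsilon\le\bar\varepsilon$, where $\bar\varepsilon$ is admissible. For $z\in\R$, let $k_\pm(z)$ be the least $k\in\{0,\dots,m\}$ with
\begin{equation}\label{eq:count}
 \sum_{j=k+1}^m\Bigl(\lambda_j\bigl(\pm(A-zB)\bigr)-\alpha-\beta|z|\Bigr)_+
 \le\int(t-z)_\pm\,d\bar\varepsilon .
\end{equation}
Then $H$ has at least $k_+(z)$ eigenvalues in $\E$ strictly above $z$, and at least $k_-(z)$ strictly below $z$.

If $\lambda_m(B)>\bar\varepsilon(\R)+\beta$, then for each $z$ and each sign the count is attained by a configuration with the same $A$ and $B$, the same bounds, and a target of dimension $m$.
\end{theorem}

\begin{proof}
Replacing $H,\delta A,z$ by their negatives and reflecting $\bar\varepsilon$ exchanges the signs, so we treat $k_+$. Put $\gamma=\alpha+\beta|z|$ and $r=\int(t-z)_+\,d\bar\varepsilon$. Let $k$ be the number of eigenvalues in $\E$ above $z$. We may assume $k<m$. We have
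\[
 A-zB-\gamma I\le X+Y,\qquad X=S^\dagger(H-z)_+S,\quad Y=N^\dagger(H-z)_+N.
\]
Both $X$ and $Y$ are positive semidefinite, $\operatorname{rank}X\le k$ and $\Tr Y\le r$. Weyl's inequality gives $\lambda_{k+j}(A-zB)-\gamma\le\lambda_j(Y)$ for $1\le j\le m-k$. Summing the positive parts shows that $k$ satisfies \eqref{eq:count}. Hence $k\ge k_+(z)$.

For the second claim, write $A-zB-\gamma I=\sum_j\kappa_ju_ju_j^\dagger$ with orthonormal $u_j$ and non-increasing $\kappa_j$. By \eqref{eq:count} there is a matrix $R\ge0$ with $\Tr R\le1$ and $rR=\sum_{j>k_+(z)}(\kappa_j)_+u_ju_j^\dagger$. Let $\nu$ be the restriction of $\bar\varepsilon$ to $(z,\infty)$. Define $\delta A'=\alpha I$, $\delta B'=-\beta\operatorname{sgn}(z)I$ and
\[
 G'=B-\delta B'-\nu(\R)R>0,\qquad
 K=A-\delta A'-\Bigl(\int t\,d\nu\Bigr)R .
\]
On $\C^m\oplus L^2(\nu;\C^m)$, let $H'$ be the direct sum of $G'^{-1/2}KG'^{-1/2}$ and multiplication by $t$. Take the first summand as target. Let $V'x=G'^{1/2}x\oplus R^{1/2}x$, where the second component is a constant function. This configuration reproduces $A$ and $B$, and its error measure is $(\Tr R)\nu\le\bar\varepsilon$. The matrix $K-zG'=A-zB-\gamma I-rR$ has at most $k_+(z)$ positive eigenvalues. By Sylvester's law of inertia, the target contains at most $k_+(z)$ eigenvalues above $z$. The first claim gives equality.
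\end{proof}

If $n=\dim\E$ is known, the counts give enclosures: $E_i>z$ whenever $k_+(z)\ge i$, and $E_i<z$ whenever $k_-(z)\ge n+1-i$. They require no threshold, and $B$ may be singular or indefinite.

\section{Conclusion and outlook}\label{sec:outlook}

For regular subspace problems, we replaced $m$ separate error bounds by identities in which the eigenvalues share one error measure. Under the assumptions of Theorem~\ref{thm:exact}, these identities describe all attainable pairs of spectra. Coupling between the trial vectors then produces no error pattern that a diagonal problem with the same bounds could not produce. A stronger estimate must use further information, such as the matrices themselves in Theorem~\ref{thm:count}.

We leave three questions open.
\begin{itemize}
\item Which spectra are attainable when $\delta B$ is bounded in a norm other than the operator norm? Remark~\ref{rem:limits} shows that diagonal problems are then no longer extremal in general.
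\item Does the rank-$k$ refinement in Proposition~\ref{prop:rank} hold for errors of mixed sign?
\item What is the exact joint description when $m>\dim\E$? Theorem~\ref{thm:count} gives only necessary conditions in that case.
\end{itemize}

\appendix
\section{Derivations}\label{sec:deriv}

\subsection{Preliminaries}

Besides the min-max principle and Sylvester's law of inertia, we use the following facts about self-adjoint $X,Y\in\C^{m\times m}$; see \cite[Chapters~II and~III]{Bhatia}.
\begin{itemize}
\item \emph{Weyl:} $\lambda_{i+j-1}(X+Y)\le\lambda_i(X)+\lambda_j(Y)$ for $i+j\le m+1$. In particular, $\lambda_m(Y)\le\lambda_i(X+Y)-\lambda_i(X)\le\lambda_1(Y)$.
\item \emph{Lidskii:} $(\lambda_i(X+Y)-\lambda_i(X))_{i}\prec(\lambda_i(Y))_i$.
\item \emph{Ky Fan:} among orthogonal projections $\Pi$ of rank $k$, a projection onto $k$ leading eigenvectors of $X$ maximizes $\Tr[\Pi X]$.
\end{itemize}

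The first lemma expresses the splitting of a measure through linear inequalities. The argument is the standard one behind the generalized Neyman--Pearson lemma.

\begin{lemma}\label{lem:dual}
Let $\nu$ be admissible and $z\in\R^m$. The set
\[
 \mathcal K(\nu,z)=\Bigl\{\Bigl(\int(t-z_i)\,d\nu_i\Bigr)_{i=1}^m:\ \nu_i\ge0,\ \sum_i\nu_i\le\nu\Bigr\}
\]
is compact and convex, and its support function is $w\mapsto\int\phi_{w,z}\,d\nu$.
\end{lemma}

\begin{proof}
By the Radon--Nikodym theorem, $\nu_i=p_i\nu$ with $p_i\ge0$ and $\sum_ip_i\le1$. These tuples $(p_i)$ form a convex, weak-$*$ compact subset of $L^\infty(\nu)^m$. Since $t-z_i\in L^1(\nu)$, the set $\mathcal K(\nu,z)$ is its image under a weak-$*$ continuous linear map.

Pointwise, $\sum_iw_i(t-z_i)p_i(t)\le\phi_{w,z}(t)$. Equality holds for the following choice. Where $\phi_{w,z}(t)>0$, put $p_i(t)=1$ for the first index that attains the maximum. Put all remaining values equal to zero.
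\end{proof}

The second lemma concerns eigenvectors of $m$ different matrices. They need not be orthogonal, but for one particular quadratic form they satisfy the bound that an orthonormal basis would give.

\begin{lemma}\label{lem:trace}
Let $D,F\in\C^{m\times m}$ be self-adjoint and $z_1\ge\dots\ge z_m$. Suppose that each $X_i=D-z_iF$ has simple spectrum, and let $x_i$ be a unit eigenvector of $X_i$ for $\lambda_i(X_i)$. Then
\[
 \sum_{i=1}^mx_i^\dagger Fx_i\le\Tr F .
\]
\end{lemma}

\begin{proof}
Let $\Pi_k^{(i)}$ project onto the $k$ leading eigenvectors of $X_i$, so that $\Pi_0^{(i)}=0$ and $\Pi_m^{(i)}=I$. For $1\le k<m$, put $Q_k=\Pi_k^{(k)}-\Pi_k^{(k+1)}$. Ky Fan's principle gives $\Tr[Q_kX_k]\ge0\ge\Tr[Q_kX_{k+1}]$. Hence
\[
 (z_k-z_{k+1})\Tr[Q_kF]=\Tr[Q_k(X_{k+1}-X_k)]\le0 .
\]
If $z_k=z_{k+1}$, then $Q_k=0$. So $\Tr[Q_kF]\le0$ in all cases. Finally,
\[
 \sum_{i=1}^mx_ix_i^\dagger=\sum_{i=1}^m\bigl(\Pi_i^{(i)}-\Pi_{i-1}^{(i)}\bigr)=I+\sum_{k=1}^{m-1}Q_k .
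\]
Multiply by $F$ and take the trace.
\end{proof}

\subsection{Derivations of the spectral identities}\label{sec:proofs}

Both theorems of Section~\ref{sec:main} rest on the following statement of Lidskii type, in which each eigenvalue has its own perturbation.

\begin{proposition}\label{prop:core}
Let $C\in\C^{m\times m}$ be self-adjoint and $z_1\ge\dots\ge z_m$. Let $\M$ be a Borel measure on $\R$ with positive semidefinite $m\times m$ values, such that $\mu=\Tr\M$ is admissible. Then there are positive measures $\mu_i$ with $\sum_i\mu_i\le\mu$ and
\begin{equation}\label{eq:core}
 \lambda_i\Bigl(C+\int(t-z_i)\,d\M(t)\Bigr)-\lambda_i(C)=\int(t-z_i)\,d\mu_i(t)
 \qquad(1\le i\le m).
\end{equation}
\end{proposition}

\begin{proof}
Denote the left-hand side of \eqref{eq:core} by $\Delta_i$. We must show that $\Delta\in\mathcal K(\mu,z)$. By Lemma~\ref{lem:dual} and the separation theorem for convex sets, it suffices to prove
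\begin{equation}\label{eq:goal}
 \sum_iw_i\Delta_i\le\int\phi_{w,z}\,d\mu
\end{equation}
for each $w\in\R^m$. The left-hand side is continuous in $C$, so we may assume that $C$ has simple spectrum.

\emph{The path.} Fix $w$ and $\tau>0$, and put $\varphi=\phi_{w,z}+\tau$. Define
\[
 F(s)=\int e^{-s/\varphi(t)}\,d\M(t),\qquad
 D(s)=C+\int t\,e^{-s/\varphi(t)}\,d\M(t),
\]
and $X_i(s)=D(s)-z_iF(s)$. Since $0<1/\varphi\le1/\tau$ and $\mu$ is admissible, these are entire functions of $s$ and may be differentiated under the integral. They are self-adjoint for real $s$. By dominated convergence, $X_i(s)\to C$ as $s\to+\infty$.

The discriminant of the characteristic polynomial of $X_i(s)$ is entire, and it is nonzero for all large real $s$. It therefore has only finitely many zeros in $[0,\infty)$. Hence, outside a finite set of $s\ge0$, all $X_i(s)$ have simple spectrum.

\emph{The derivative.} By Weyl's inequality, $f_i(s)=\lambda_i(X_i(s))$ is locally Lipschitz on $[0,\infty)$. Also $\Delta_i=f_i(0)-\lim_{s\to\infty}f_i(s)$. Fix $s>0$ outside the exceptional set, and let $x_i$ be a unit eigenvector of $X_i(s)$ for $f_i(s)$. A simple eigenvalue has the derivative $f_i'(s)=x_i^\dagger X_i'(s)x_i$. Since $w_i(t-z_i)\le\varphi(t)$ and $x_i^\dagger\M x_i$ is a positive measure,
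\[
 -w_if_i'(s)=\int\frac{w_i(t-z_i)}{\varphi(t)}\,e^{-s/\varphi(t)}\,d\bigl(x_i^\dagger\M(t)x_i\bigr)
 \le x_i^\dagger F(s)x_i .
\]
The matrix $F(s)$ on the right is the one that multiplies $z_i$ in $X_i(s)$; this is the purpose of the damping rate $1/\varphi$. Lemma~\ref{lem:trace} therefore gives
\[
 -\sum_iw_if_i'(s)\le\Tr F(s).
\]

\emph{Integration.} Integrate over $[0,T]$ and let $T\to\infty$. Tonelli's theorem yields
\[
 \sum_iw_i\Delta_i\le\int_0^\infty\!\!\int e^{-s/\varphi(t)}\,d\mu(t)\,ds
 =\int\varphi\,d\mu=\int\phi_{w,z}\,d\mu+\tau\mu(\R).
\]
Letting $\tau\to0$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Put $W=G^{-1/2}$ and
\[
 C=WS^\dagger HSW,\quad D_A=W\delta AW,\quad D_B=W\delta BW,\quad
 Y_i=\int(t-\tl_i)\,d\M(t).
\]
Then $\lambda_i(C)=\lambda_i$. Since $P_\E$ commutes with $P$, we have $V^\dagger P(J)V=S^\dagger P(J)S+N^\dagger P(J)N$. Consequently,
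\[
 W(A-\tl_iB)W=C+Y_i+D_A-\tl_iD_B-\tl_iI .
\]
As $B>0$, the left-hand side is congruent to $\diag(\tl_1-\tl_i,\dots,\tl_m-\tl_i)$. By Sylvester's law its $i$-th largest eigenvalue is zero. Thus
\begin{equation}\label{eq:frozen}
 \tl_i=\lambda_i(C+Y_i+D_A-\tl_iD_B).
\end{equation}

For (a), set $\eta_i=\tl_i-\lambda_i(C+Y_i)$. By \eqref{eq:frozen} and Weyl's inequality, $\eta_i$ lies between the extreme eigenvalues of $D_A-\tl_iD_B$. These are the extreme eigenvalues of $[\delta A-\tl_i\delta B,G]$. Proposition~\ref{prop:core} with $z=\tl$ now gives \eqref{eq:split}.

For (b), equation \eqref{eq:frozen} and Weyl's inequality give $\tl_i=\lambda_i(C+D_A+Y_i)-\tl_ib_i$ for some $b_i\in[\lambda_m(D_B),\lambda_1(D_B)]$. Apply Proposition~\ref{prop:core} to $C+D_A$ with $z=\tl$. This gives \eqref{eq:split} with $\eta_i=a_i-\tl_ib_i$ and $a_i=\lambda_i(C+D_A)-\lambda_i(C)$. By Lidskii's theorem, $a\prec(\lambda_j(D_A))_j$.
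\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i)$\Rightarrow$(ii). The configuration is regular, because $G\ge\sigma I$ and $B\ge(\sigma-\beta)I$. Apply Theorem~\ref{thm:split}(b) and multiply \eqref{eq:split} by $\sigma$. By \eqref{eq:compare}, the measures $\varepsilon_i=\sigma\mu_i$ have sum at most $\bar\varepsilon$. Moreover, $\|G^{-1/2}\|^2\le1/\sigma$ gives
\[
 \Phi(\sigma a)\le\sigma\|G^{-1/2}\delta A\,G^{-1/2}\|_\Phi\le\alpha,\qquad|\sigma b_i|\le\beta .
\]

(ii)$\Rightarrow$(i). Let $\Hil=\C^m\oplus\bigoplus_iL^2(\varepsilon_i)$, and let $\E$ be the first summand. Let $H$ act as $\diag(\lambda)$ on $\E$ and as multiplication by $t$ on the other summands. Take $v_i=\sqrt\sigma\,e_i\oplus\mathbf 1_i$, where $\mathbf 1_i$ is the constant function $1$ in $L^2(\varepsilon_i)$. Admissibility gives $v_i\in\mathcal Q(H)$. Put $\delta A=\diag(a)$ and $\delta B=\diag(b)$. Then $G=\sigma I$ and $\varepsilon=\sum_i\varepsilon_i$. The matrices $A$ and $B$ are diagonal, with
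\[
 A_{ii}=\sigma\lambda_i+\int t\,d\varepsilon_i+a_i,\qquad
 B_{ii}=\sigma+\varepsilon_i(\R)+b_i>0 .
\]
The identity in (ii) says precisely that $A_{ii}=\tl_iB_{ii}$.

(ii)$\Leftrightarrow$(iii). Statement (ii) says that $\sigma(\tl-\lambda)$ belongs to the compact convex set
\[
 \mathcal K(\bar\varepsilon,\tl)+\{a:\Phi(a)\le\alpha\}+\prod_i\bigl[-\beta|\tl_i|,\beta|\tl_i|\bigr].
\]
By Lemma~\ref{lem:dual}, its support function is the right-hand side of (iii).
\end{proof}

\subsection{Related spectral inequalities}

Errors of one sign use only as many directions of the matrix measure $\M$ as there are errors.

\begin{proposition}\label{prop:rank}
Consider a regular noise-free configuration. Let $\mathcal I$ be a set of $k\ge1$ indices for which the numbers $\tl_i-\lambda_i$ are all positive or all negative. Then there are an orthogonal projection $\Pi$ of rank $k$ and positive measures $\mu_i$, $i\in\mathcal I$, with
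\[
 \tl_i-\lambda_i=\int(t-\tl_i)\,d\mu_i,\qquad\sum_{i\in\mathcal I}\mu_i\le\Tr[\Pi\M].
\]
Consequently, for all $w\in\R^m$,
\[
 \sum_{i\in\mathcal I}w_i(\tl_i-\lambda_i)\le\sum_{j=1}^k\lambda_j\Bigl(\int\phi_{w,\tl}\,d\M\Bigr).
\]
\end{proposition}

\begin{proof}
Replacing $V$ by $VG^{-1/2}$, and $H$ by $-H$ if necessary, we may assume that $G=I$ and that the errors are positive. Write $\mathcal I=\{i_1<\dots<i_k\}$.

We use the intersection lemma behind Wielandt's minimax principle \cite[Section~III.3]{Bhatia}. Let $\mathcal V_1\subset\dots\subset\mathcal V_k$ and $\mathcal W_1\supset\dots\supset\mathcal W_k$ be subspaces of $\C^m$ with $\dim\mathcal V_r=i_r$ and $\dim\mathcal W_r=m-i_r+1$. The lemma provides a $k$-dimensional subspace $L$ with $\dim(L\cap\mathcal V_r)\ge r$ and $\dim(L\cap\mathcal W_r)\ge k-r+1$ for all $r$.

Let $\mathcal V_r$ be spanned by the eigenvectors $1,\dots,i_r$ of $[A,B]$, and $\mathcal W_r$ by the eigenvectors $i_r,\dots,m$ of $S^\dagger HS$. Let $\Pi$ project onto $L$. The restriction of $V$ to $L$ gives a regular configuration with normalized error measure $\Tr[\Pi\M]$. By the min-max principle, its eigenvalues satisfy $\tl_r'\ge\tl_{i_r}$ and $\lambda_r'\le\lambda_{i_r}$. Theorem~\ref{thm:split} gives measures with $\sum_r\mu_r'\le\Tr[\Pi\M]$ and
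\[
 0<\tl_{i_r}-\lambda_{i_r}\le\tl_r'-\lambda_r'=\int(t-\tl_r')\,d\mu_r'\le\int(t-\tl_{i_r})\,d\mu_r' .
\]
Multiplying $\mu_r'$ by a suitable factor in $(0,1]$ yields $\mu_{i_r}$. The last claim follows as in Corollary~\ref{cor:joint}, together with Ky Fan's principle.
\end{proof}

\begin{remark}\label{rem:limits}
Two examples show limits of the splitting. First, take $H=\diag(1,-1,0)$, $\E=\operatorname{span}\{e_1,e_2\}$ and $v_i=e_i+\sqrt{3/2}\,e_3$ for $i=1,2$, without noise. Then $\det(A-zB)=4z^2-1$, so $\tl=(\frac12,-\frac12)$. Here $\mu=3\delta_0$, while \eqref{eq:split} forces $\mu_1=\mu_2=\delta_0$. Hence one cannot demand $\sum_i\mu_i=\mu$.

Second, take $H=\diag(1,-1)$, $\E=\C^2$, $V=I$, $\delta A=0$, and let all entries of $\delta B$ equal $-\frac38$. Then $\tl=(2,-2)$, which forces $b_1=b_2=-\frac12$ in Theorem~\ref{thm:split}(b). But $\delta B$ has trace norm $\frac34<|b_1|+|b_2|$. Thus the analogue of Theorem~\ref{thm:exact} with the trace norm for $\delta B$ and the $\ell^1$ norm for $b$ is false.
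\end{remark}

\end{document}
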